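# Secure Exact Repair with Trusted Nodes: Minimum Storage for $d=n-1$ and $\ell\ge k-2$, and a Counterexample to the $\binom{k}{\ell}$-Constraint Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,k,d)$ exact-repair storage system with $d=n-1$ is considered, in which a Type-II wiretapper reads the repair data of $\ell<k$ nodes. Tandon, Amuru, Clancy and Buehrer conjectured that the optimal converse needs only $\binom{k}{\ell}$ of the $\binom{n}{\ell}$ security constraints. We study this question by letting only $e\ge k$ nodes be *exposed* to the wiretapper, the others being *trusted*. The conjecture says that $e=k$ and $e=n$ give the same capacity.

We prove that the conjecture is true for $\ell=k-1$, and true within a factor of two for every $\ell$. The main result is the exact secure file size per unit of storage, with unconstrained repair bandwidth, for $\ell=k-2$ and all $n,k,e$. The converse covers nonlinear codes. It follows that for $\ell=k-2$ the conjecture holds if and only if $d\le 2k-2$. For some parameters all $n$ nodes must be exposed to force the optimal bound, and for fixed $k\ge4$ and large $n$ a fraction about $(k-3)/(k-1)$ must be. The conjecture also fails in an explicit range with $\ell<k-2$. Finally, for $\ell=k-2\ge2$, $e=k$ and $d\ge2k-1$, optimal codes must use keys that some data collector cannot decode.

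## I. Introduction

A distributed storage system (DSS) spreads a file over $n$ nodes of capacity $\alpha$. Any $k$ nodes recover the file, and a failed node is rebuilt by downloading $\beta$ units from each of $d$ helpers [2]. Under exact repair, the tradeoff between $\alpha$ and $\beta$ differs from the cut-set bound [3]. It has recently been determined for $k=d$ [4], and for linear codes in general [5].

Security against a wiretapper who reads the repair data of $\ell$ nodes was introduced in [6], where it was shown that the secure file size satisfies
$$B\le\Gamma\beta,\qquad \Gamma=\sum_{i=\ell}^{k-1}(d-i).\tag{1}$$
The minimum bandwidth regenerating (MBR) codes of [7] attain $B=\Gamma\min(\alpha/d,\beta)$. Tandon et al. [1] called this a Type-II attack, and proved the matching storage bound $B\le\Gamma\alpha/d$ for small systems and for $k=d$, $\ell=k-1$. Shao et al. [8] proved that bound whenever $\Gamma\le d+\sqrt{d\ell}$, and showed that it can fail. Ye et al. [9] enlarged its range and found the exact threshold for $k=d$. Secure codes away from the MBR point are given in [8], [10], and minimum storage regenerating codes are treated in [11].

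The bound (1) uses a single security constraint, whereas the storage bounds of [1] add up several. The general proof in [1] uses the constraints for the $\ell$-subsets of $k$ fixed nodes, and Section IV of [1] conjectures that $\binom k\ell$ constraints always suffice. This has an operational meaning: making the other $n-k$ nodes immune to wiretapping should bring no gain.

Consider the $(6,3,5)$-DSS with $\ell=1$. If every node is exposed, the largest secure file has size $7\alpha/5$ [8]. Now expose only nodes $1,2,3$. Let each pair of them share two symbols, and let each trusted node hold three symbols for the repair of each exposed node. An exposed node then receives $13$ symbols in a repair. We show that it may keep only $11$ of them, and that $16$ symbols can be stored securely with $\alpha=11$. Since $16/11>7/5$, three constraints are not enough. Neither are five: one trusted node already raises the ratio to $17/12$. How many nodes must be exposed in general, and what is the capacity when fewer are?

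Our contributions, all for $d=n-1$, are the following.

1. With $k$ exposed nodes, we prove a converse that is tight for $\ell=k-1$ and within a factor of two for all $\ell$.
2. For $\ell=k-2$ and unconstrained bandwidth, we find the capacity for every number of exposed nodes. It is attained by one of five codes, three of which use the trusted nodes.
3. We give counterexamples with $\ell<k-2$, some having only $n-k=4$.
4. We identify parameters for which hiding the file and the keys in an ordinary regenerating code, as in [7], [8], [10], is strictly suboptimal.

Section II gives the model and Section III the results. Section IV proves the first converse and explains the others. Section V constructs the codes and Section VI concludes. The remaining proofs are in the Appendix.

## II. System Model

Let $d=n-1$, $1\le\ell<k\le d$ and $[j]=\{1,\dots,j\}$. A file $F$ with $H(F)=B$ is encoded, using random keys, into node contents $W_1,\dots,W_n$. Node $i$ sends $S_{ij}$ to repair node $j$, and $S_j=(S_{ij}:i\ne j)$. We require
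$$H(W_i)\le\alpha,\quad H(S_{ij})\le\beta,\quad H(S_{ij}|W_i)=0,\quad H(W_j|S_j)=0,$$
and $H(F|W_K)=0$ for every set $K$ of $k$ nodes.

### A. Adversarial Model

The nodes in $[e]$ are exposed, where $k\le e\le n$. Security means
$$I(F;S_L)=0\quad\text{for all }L\subseteq[e]\text{ with }|L|=\ell,\tag{2}$$
where $S_L=(S_j:j\in L)$. Trusted nodes take part in reconstruction and are repaired exactly, like all other nodes. Throughout, we write
$$p=n-k,\qquad m=e-k,\qquad \tau=n-e,\qquad\text{so that } p=m+\tau .$$

Let $\mathcal B_e(\alpha,\beta)$ be the supremum of $B$, where all parameters of a code may be scaled by a common factor. The bandwidth constraint is inactive when $\beta\ge\alpha$, and then $\mathcal B_e=R_e\alpha$ for a constant $R_e$. Clearly $R_k\ge R_{k+1}\ge\dots\ge R_n$. Let $e^*$ be the least $e\ge k$ with $R_e=R_n$.

We read the conjecture of [1] as $\mathcal B_k=\mathcal B_n$. Some proofs in [1] also assume symmetry in all $n$ nodes, under which one constraint implies the rest. The conjecture has content only without that assumption. Remark 1 treats arbitrary families of $\binom k\ell$ constraints.

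## III. Main Results

**Theorem 1.** *For $d=n-1$, $1\le\ell<k$ and $k\le e\le n$,*
$$\Gamma\min\Big(\frac\alpha d,\beta\Big)\le\mathcal B_e(\alpha,\beta)\le\min\Big(\frac{(k-\ell)(d-\ell)}{d}\,\alpha,\ \Gamma\beta\Big).$$
*The two sides coincide for $\ell=k-1$. For every $\ell$, their ratio is at most $2(d-\ell)/(2d-k-\ell+1)<2$.*

The lower bound is from [7]. The upper bound is proved in Section IV. With all nodes exposed, the case $\ell=k-1$ is in [8].

**Theorem 2.** *Let $d=n-1$, $\ell=k-2\ge1$ and $k\le e\le n$. Then*
$$R_e=2-\frac{2\ell}{d-1-\varphi},\qquad \varphi=\min(\varphi_1,\dots,\varphi_5),$$
*where*
$$\varphi_1=\frac{p-\ell}{2\ell+1},\qquad \varphi_2=\frac{(\ell+1)p}{2p+\ell+1},\qquad \varphi_3=\frac{m+1}{2\ell+1},$$
$$\varphi_4=\frac{(\ell+1)(m+1)}{2m+\ell+1},\qquad \varphi_5=\frac{p+\ell(\bar\tau-1)}{2\bar\tau+2\ell+1},$$
*with $\bar\tau=2$ if $\tau=1$, and $\bar\tau=\tau$ otherwise.*

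For $e=n$ the minimum is $\min(\varphi_1,\varphi_2)$, and $\varphi_1$ gives the MBR value $\Gamma/d$. This case is the benchmark against which the terms $\varphi_3,\varphi_4,\varphi_5$ measure the gain from trusted nodes. The codes are in Section V-B and the converse is in Appendix B.

**Corollary 1.** *Let $d=n-1$ and $\ell=k-2\ge1$.*

(a) *$\mathcal B_k=\mathcal B_n$ for all $(\alpha,\beta)$ if and only if $d\le2k-2$.*

(b) *If $p\le\ell^2+3\ell/2$, then $e^*=\max(k,\,n-k+1)$.*

(c) *If $\ell^2+3\ell/2<p\le(\ell+1)^2$, then $e^*=n$.*

(d) *If $k=3$ and $n\ge8$, then $e^*=6$. If $k\ge4$ and $p\ge2k^2$, then $e^*=n-1-\lfloor 2p/(k-1)\rfloor$.*

The proof is in Appendix E.

*Remark 1.* A family of $N$ security constraints involves at most $\ell N$ nodes. If it forces the value $R_n$, then $\max(k,\ell N)\ge e^*$. Hence for $k=3$, $\ell=1$ and $n\ge6$, at least six constraints are needed. For fixed $k\ge4$ and $\ell=k-2$, the number needed grows at least linearly in $n$. The conjecture therefore fails however the $\binom k\ell$ constraints are chosen.

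**Theorem 3.** *Let $d=n-1$, $1\le\ell\le k-2$ and $d(k-\ell-1)\le\ell(\ell+3)$. If $e\ge k$ and*
$$\tau\ge\frac d{k-\ell}+\frac d{k+\ell-1},$$
*then $R_e>R_n=\Gamma/d$.*

For example, the conjecture fails for $k=3j$, $\ell=2j$, $n=k+4$ and every $j\ge10$. The proof is in Section V-C and Appendix C.

Call a code *fully decodable* if any $k$ nodes determine all of $W_1,\dots,W_n$. Every code obtained by storing the file and the keys in an ordinary regenerating code has this property.

**Theorem 4.** *Let $d=n-1$ and $\ell=k-2\ge2$. Suppose that $\min(\varphi_3,\varphi_4)<\min(\varphi_1,\varphi_2,\varphi_5)$, as is the case when $e=k$ and $d\ge2k-1$. Then the supremum of $B/\alpha$ over fully decodable codes is strictly smaller than $R_e$.*

The proof is in Appendix D.

## IV. Proof of Theorem 1 and the Idea of the Converse Proofs

As in [3], we concatenate independent copies of a code, but only over the node permutations that preserve $[e]$. We may thus assume that all entropies are invariant under these permutations. "Symmetry" always refers to this property.

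Put $Y_r=(S_1,\dots,S_r)$ and define
$$u_r=H(S_{e,r+1}|Y_r),\qquad v_r=H(S_{n,r+1}|Y_r),\qquad U=\sum_{r=0}^{\ell-1}u_r,\qquad V=\sum_{r=0}^{\ell-1}v_r,$$
$$u=u_\ell,\qquad v=v_\ell,\qquad x=H(W_e|Y_\ell),\qquad x'=H(W_n|Y_\ell).$$
If $e=\ell+1$, set $u=0$. If $\tau=0$, all terms involving $v_r$, $V$ or $x'$ are omitted.

Security and reconstruction give
$$B=H(F|Y_\ell)\le H(W_J|Y_\ell)\quad\text{for every set }J\text{ of }k-\ell\text{ nodes outside }[\ell].\tag{3}$$
Since $S_{e,r+1}$ is a function of $W_e$ and also of $S_{r+1}$, we have $I(W_e;S_{r+1}|Y_r)\ge u_r$. The same argument applies to node $n$. By symmetry, $u_r$ and $v_r$ are nonincreasing in $r$. Hence
$$x+U\le\alpha,\qquad x'+V\le\alpha,\qquad \ell u\le U,\qquad \ell v\le V.\tag{4}$$
The messages sent by the nodes in $[\ell]$ are functions of $Y_\ell$, so
$$x\le H(S_{\ell+1}|Y_\ell)\le(e-\ell-1)u+\tau v.\tag{5}$$

Let $X=B/(k-\ell)$ and $\Delta=\alpha-X$. Taking $J$ exposed in (3) gives $X\le x$, and so $U\le\Delta$. Taking $J$ with $s=\min(\tau,k-\ell)$ trusted nodes gives
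$$(k-\ell-s)U+sV\le(k-\ell)\Delta .$$
If $s=k-\ell$, this says $V\le\Delta$. If $s=\tau$, we add $(d-k)U\le(d-k)\Delta$ to it. In both cases,
$$(e-\ell-1)U+\tau V\le(d-\ell)\Delta .$$
By (4) and (5), $\ell X\le(d-\ell)(\alpha-X)$, that is, $X\le(d-\ell)\alpha/d$. Finally,
$$B\le\sum_{j=\ell+1}^{k}H(S_j|Y_{j-1})\le\Gamma\beta .$$
The statements about the ratio follow from $\Gamma=(k-\ell)(2d-k-\ell+1)/2$. This proves Theorem 1. ∎

For $\ell=k-2$, two nodes must carry the file once $Y_\ell$ is known. A repair message can either be kept by its receiver, which makes the two nodes redundant, or be partly discarded, which wastes part of the download. We will see that waste in a message from an exposed helper is charged again for each wiretapped node. Waste in a message from a trusted helper is not. The codes below exploit this difference.

## V. Achievability Proofs

### A. A layered code with trusted nodes

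All our codes come from one construction. Its edges are the repair-by-transfer symbols of [12], [6], and its triples are the layered symbols of [13]. Adding extra parities to layered codes is an idea of [14]. The code for $\varphi_2$ has the parameters of the mode-2 cascade and moulin codes [15], [16].

Fix nonnegative integers $a,w,z,c,g$ with $g\le c$, where $g=0$ if $\tau\le1$, and $z=c=0$ if $\tau=0$. Fix $\psi_1,\dots,\psi_e\in\mathbb F_q^k$, any $k$ of which are independent. There are four kinds of *base symbols*.

- **Edges.** Each pair of exposed nodes shares $a$ symbols. Each member sends them to repair the other.
- **Triples.** Each triple of exposed nodes carries $w$ groups of three symbols summing to zero. Each member stores one symbol per group and sends it to the other two.
- **Twisted edges.** Each trusted node stores $z$ alternating bilinear forms on $\mathbb F_q^k$. For each such form $\Omega$ and each ordered pair of exposed nodes $i\neq j$, node $i$ stores a symbol $T_{ij}$, subject to $T_{ij}-T_{ji}=\Omega(\psi_i,\psi_j)$. To repair node $i$, node $j$ sends $T_{ji}$ and the trusted node sends $\Omega(\psi_i,\cdot)$.
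- **Columns.** Each trusted node stores $c$ symbols for each exposed node $i$, and sends them to repair $i$.

Let $\mathcal C$ be the vector space of all valid assignments of base symbols. We regard symbols as linear functionals on $\mathcal C$. Let $I_i$ be the span of the symbols sent to an exposed node $i$. It contains the base symbols stored at $i$.

For a set $J$ of $j\le k$ exposed nodes, the symbols sent to $J$ by one trusted node have rank
$$o(j)=jc+z\Big[\tbinom k2-\tbinom{k-j}2\Big],$$
as one sees by extending $(\psi_i)_{i\in J}$ to a basis. Hence $I_J=\sum_{i\in J}I_i$ has dimension
$$h(j)=(a+\tau z)\Big[\tbinom e2-\tbinom{e-j}2\Big]+2w\Big[\tbinom e3-\tbinom{e-j}3\Big]+\tau\,o(j).$$
Define also
$$\rho(s)=w\tbinom{m+s}2+(\tau-s)(c+zs),\qquad \xi=\rho(0)-g,$$
$$\alpha=(a+\tau z)(e-1)+w\tbinom{e-1}2+\xi,\qquad f=\alpha-ec-z\tbinom k2,$$
$$D(s)=h(k-s)+s\big(\alpha-o(k-s)\big).$$

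**Lemma 1.** *Let $M>h(\ell)$ be an integer, and suppose that*

(C1) *$f\ge0$, if $\tau\ge1$;*

(C2) *$\rho(s)\le\xi$ for $1\le s\le\min(\tau,k-1)$;*

(C3) *$M\le D(0)-(k-\ell)g$, and $M\le D(s)$ for $1\le s\le\min(\tau,k)$.*

*Then for large $q$ there is a linear code satisfying (2), with storage $\alpha$ and file size $B=M-h(\ell)$.*

*Proof.* Let $N_i\subseteq\mathcal C$ consist of the assignments in which the first $g$ column symbols for node $i$ take the same values at every trusted node, and all other symbols are zero. Then $\dim N_i=g$. Put $N=\bigoplus_iN_i$, and let $I_i^0$ be the set of functionals in $I_i$ that vanish on $N_i$.

*Encoding.* Let $F,Z,Z'$ be independent uniform vectors of lengths $B$, $h(\ell)-\ell g$ and $\ell g$. Together they form a source of length $M$. The base symbols are assigned the value $G(F,Z)+G'Z'$, where $G$ is a generic linear map into $\mathcal C$ and $G'$ is a generic linear map into $N$.

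Besides its base symbols, an exposed node $i$ stores $\xi$ generic elements of $I_i^0$. A trusted node stores its base symbols and $f$ generic linear functions of the source. Every node thus stores $\alpha$ symbols.

We choose the extra symbols of the exposed nodes first, then $G'$ and $G$, and then the extra symbols of the trusted nodes. At each stage there are finitely many rank conditions, and we show that each can be met separately. Since each is the nonvanishing of a nonzero polynomial, all can be met together for large $q$.

*Reconstruction.* Let $K$ consist of $s$ trusted nodes and a set $J$ of $k-s$ exposed nodes, and let $i\in J$. Modulo the base symbols stored in $K$, the space $I_i$ is spanned by the following $\rho(s)$ functionals:

- one for each group on a triple that meets $J$ only in $i$;
- the $c$ column symbols from each trusted node outside $K$;
- $s$ values of $\Omega(\psi_i,\cdot)$ for each form stored outside $K$. The values at $\psi_j$, $j\in J$, are already known, since they equal $T_{ij}-T_{ji}$.

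Suppose that $s=0$. The column symbols span a direct summand of $I_i$, so $I_i^0$ is spanned by $\rho(0)-g=\xi$ functionals modulo the base symbols of $K$. Hence the contents of $K$ span $\sum_{i\in K}I_i^0$. This space vanishes on $N$ and has dimension $h(k)-kg\ge M-\ell g$, by (C3). For generic $G$ it determines $(F,Z)$.

Suppose that $s\ge1$. The space $I_i^0$, together with the column symbols of any one trusted node, spans $I_i$. By (C2), the contents of $K$ therefore span $I_J$. Adding the base symbols of the $s$ trusted nodes gives a space of dimension $D(s)-sf$, whose rank on $N$ is $eg\ge\ell g$. Choose $G'$ so that this space has rank $\ell g$ on $Z'$. Then choose $G$ so that its rank on the whole source is $\min(M,D(s)-sf)$. By (C3), the $sf$ extra trusted symbols raise the rank to $M$, and $K$ recovers the entire source.

*Repair.* Everything stored at an exposed node $i$ lies in $I_i$, so node $i$ is repaired exactly. To repair a trusted node, the other nodes send their entire contents. These determine the source, because either another trusted node exists or $g=0$.

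*Security.* For $|L|=\ell$, the space $I_L$ has dimension $h(\ell)$, and its rank on $N$ is $\ell g$. For generic $G'$ and $G$, the map $(Z,Z')\mapsto S_L$ with $F=0$ therefore has rank $h(\ell)$. So $S_L$ is uniform on the same space for every value of $F$. ∎

*Remark 2.* The contents of the exposed nodes do not depend on $Z'$. This key masks part of their repair data, although they do not store it.

### B. Codes for Theorem 2

Let $k=\ell+2$, and take $M=D(0)-2g$. Then $B=h(k)-h(\ell)-2g$, and the definitions give
$$\frac B2=(a+\tau z)\Big(m+\frac12\Big)+wm^2+\tau\Big(c+\frac z2\Big)-g,$$
$$\alpha-\frac B2=a\Big(\ell+\frac12\Big)+\ell\tau z+w\ell\Big(m+\frac{\ell+1}2\Big),$$
$$D(s+1)-D(s)=\alpha-(a+\tau z)(m+s)-2w\tbinom{m+s}2-(\tau-s)(c+zs)-o(k-s-1).$$
Substitution yields the following table. In its first two rows all nodes are treated as exposed, so those codes are secure for every $e$.

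| Term | $(a,w,z,c,g)$ | $B/2$ | $\alpha-B/2$ | $\rho(s)-\xi$ | $D(s+1)-D(s)$ |
|---|---|---|---|---|---|
| $\varphi_1$ | $(2,0,0,0,0)$ | $2p+1$ | $2\ell+1$ | not needed | not needed |
| $\varphi_2$ | $(0,2,0,0,0)$ | $2p^2$ | $\ell(2p+\ell+1)$ | not needed | not needed |
| $\varphi_3$ | $(2\ell,0,0,2\ell+1,\ell+1)$ | $2\ell m+\tau c-1$ | $\ell c$ | $\ell+1-sc$ | $2(\ell+1)(s-1)$ |
| $\varphi_4$ | $(0,2,0,2m+\ell+1,\ell+1)$ | $2m^2+\tau c-\ell-1$ | $\ell c$ | $(s-1)(s-\ell-1)$ | $2(s-1)(\ell+1-s)$ |
| $\varphi_5$, $\tau\ge2$ | $(2\ell,0,2,2\tau+\ell-2,0)$ | $(\ell+\tau)(2m+1)+\tau(c+1)$ | $\ell(2\tau+2\ell+1)$ | $s(2-\ell-2s)$ | $3s(s-1)$ |
| $\varphi_5$, $\tau=1$ | $(2\ell,0,4,0,0)$ | $(\ell+2)(2m+1)+2$ | $\ell(2\ell+5)$ | $0$ at $s=1$ | $0$ at $s=0$ |

In the row for $\varphi_i$ we have $\ell B/2=(p-\varphi_i)(\alpha-B/2)$. Since $p+\ell=d-1$, this is the ratio claimed in Theorem 2.

The fifth column gives (C2). The last column shows that $D(1)=D(0)-2g$ and that $D$ is nondecreasing afterwards, which gives (C3). In the last two rows, $f=(\ell+2)m+(\tau-1)c$ and $f=(2\ell+4)m$ respectively, so (C1) holds. For $\tau=0$ we have $\varphi_5=\varphi_1$.

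The rows for $\varphi_3$ and $\varphi_4$ are needed only when $\varphi<\min(\varphi_1,\varphi_2)$. Clearing denominators gives
$$\varphi_3<\varphi_1\iff\tau>\ell+1,\qquad \varphi_4<\varphi_2\iff(\ell+1)(\tau-1)>2p,\qquad \varphi_4<\varphi_3\iff m>\ell(\ell+1).\tag{6}$$
If $\varphi=\varphi_3<\varphi_1$, then $\tau\ge\ell+2$. If $\varphi=\varphi_4<\min(\varphi_2,\varphi_3)$, then $\tau>2\ell+1$, so again $\tau\ge\ell+2$. In the row attaining $\varphi$ we have $\alpha=(p+\ell-\varphi)c$, and hence $f=(\tau-2-\varphi)c$. This is nonnegative because $\varphi\le\varphi_2<(\ell+1)/2\le\ell$. Thus (C1) holds, and achievability is proved.

The example in the Introduction is the row for $\varphi_3$, with $h(1)=13$, $M=29$ and $D(0),\dots,D(3)=33,29,29,33$.

### C. Codes for Theorem 3

Take $(a,w,z,c,g)=(n-1,0,0,n,0)$, so that $\alpha=dn-(e-1)$. The hypothesis gives $\tau\ge2$. Hence $f=(\tau-1)n-(e-1)\ge0$, and (C2) is immediate. Here
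$$h(j)=j\alpha-(n-1)\tbinom j2,\qquad D(s)=k\alpha-n\Big[\tbinom k2-\tbinom s2\Big]+\tbinom{k-s}2 .$$
Since $D(s+1)-D(s)=ns-(k-s-1)$, the minimum of $D$ is $D(1)$. Take $M=D(1)$. Using $\Gamma=(k-\ell)d-\binom k2+\binom\ell2$, we obtain
$$B-\frac{\Gamma\alpha}d=\Big[\tbinom k2-\tbinom\ell2\Big]\left[\Big(1-\frac1{k-\ell}\Big)\Big(1-\frac1{k+\ell-1}\Big)-\Big(1-\frac\tau d\Big)\right]>0 .$$
Thus $R_e>\Gamma/d$.

## VI. Conclusion

For $d=n-1$, the security constraints on $k$ nodes determine the Type-II capacity when $\ell=k-1$, and always determine it within a factor of two. For $\ell=k-2$ they suffice exactly when $d\le2k-2$. Beyond that point trusted nodes increase the capacity, and Theorem 2 gives the exact increase when bandwidth is unconstrained.

Three questions remain open here: the exact value of $R_e$ for $\ell\le k-3$, the full tradeoff for $\beta<\alpha$ when trusted nodes help, and the case $d<n-1$.

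## VII. Appendix

We keep the notation and the symmetry assumption of Section IV. The proofs track the part of a repair message that its receiver does not store, as in the non-achievability proof of [12]. They exchange the roles of nodes in the spirit of [1], [8].

### A. Accumulation of discarded repair data

For $\ell<j<k$ and $0\le r\le\ell$, define
$$P_j(r)=H(S_{j+1}|W_{[j]},Y_r),\qquad \gamma_j=H(S_{j+1,j}|W_{[j]},Y_\ell).$$

**Lemma 2.** *We have $P_j(r)\le(e-j-1)u_r+\tau v_r$. For $r<\ell$, we also have $P_j(r)\ge P_j(r+1)+\gamma_j$.*

*Proof.* Only helpers outside $[j]$ contribute to $P_j(r)$, which gives the first claim. For the second,
$$\begin{aligned}P_j(r)-P_j(r+1)&=I(S_{j+1};S_{r+1}|W_{[j]},Y_r)\\&\ge H(S_{j+1,r+1}|W_{[j]},Y_r)\\&=H(S_{j+1,j}|W_{[j]},Y_r)\ \ge\ \gamma_j .\end{aligned}$$
The second line holds because $S_{j+1,r+1}$ is part of $S_{r+1}$ and is a function of $S_{j+1}$, through $W_{j+1}$. The third line exchanges nodes $r+1$ and $j$. ∎

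### B. Converse for Theorem 2

Let $k=\ell+2$, $X=B/2$, $\Delta=\alpha-X$ and $\Psi=p\Delta-\ell X$. We must show that $\Psi\ge\varphi\Delta$. Write $P=P_{k-1}$ and $\gamma=\gamma_{k-1}$, and set
$$y=H(W_k|W_{k-1},Y_\ell),\qquad \sigma=H(S_{k-1}|W_{k-1},Y_\ell),$$
$$\delta=x-X,\qquad \zeta=x'-X,\qquad A=\Delta-\delta-\ell u,\qquad A'=\Delta-\zeta-\ell v .$$
Clearly $\sigma\ge\gamma\ge0$. By (4), $U\le\Delta-\delta$, $V\le\Delta-\zeta$ and $A,A'\ge0$. By (3), we have:

- $\delta\ge0$ and $y\ge X-\delta$;
- $\delta+\zeta\ge0$ if $\tau\ge1$;
- $\zeta\ge0$ if $\tau\ge2$.

*Step 1: four inequalities.* Put $Q=(W_{[k-1]},Y_{\ell-1})$. Exchanging nodes $\ell$ and $k$ gives $H(S_k|W_k,Q)=H(S_\ell|W_k,Q)$. Therefore
$$P(\ell-1)=H(W_k|Q)+H(S_\ell|W_k,Q)=H(S_\ell|Q)+H(W_k|S_\ell,Q).$$
The last term equals $y$. Exchanging $\ell$ and $k-1$ gives $H(S_\ell|Q)=H(S_{k-1}|Q)\ge\sigma$. So $P(\ell-1)\ge y+\sigma$. Summing the bounds of Lemma 2 over $r<\ell$ yields
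$$mU+\tau V\ge\ell(y+\sigma)+\tbinom\ell2\gamma,$$
and hence
$$\Psi\ge(m-\ell)\delta+\tau\zeta+\ell\sigma+\tbinom\ell2\gamma.\tag{7}$$

Next, $x+\sigma=H(S_{k-1}|Y_\ell)\le(m+1)u+\tau v$ by (5). Multiplying by $\ell$ gives
$$\Psi+\Delta\ge(m+\ell+1)\delta+\tau\zeta+\ell\sigma+(m+1)A+\tau A'.\tag{8}$$

Since $S_{k,k-1}$ is a function of $W_k$,
$$u\le\gamma+I(W_k;W_{k-1}|Y_\ell)=\gamma+x-y\le\gamma+2\delta .$$
Thus
$$(2\ell+1)\delta+\ell\gamma+A\ge\Delta.\tag{9}$$

Similarly, if $\tau\ge1$, then (3) with $J=\{k-1,n\}$ gives
$$v\le\sigma+I(W_n;W_{k-1}|Y_\ell)\le\sigma+x+x'-B=\sigma+\delta+\zeta .$$
Thus
$$\ell\delta+(\ell+1)\zeta+\ell\sigma+A'\ge\Delta.\tag{10}$$

*Step 2: combining them.* Let $0\le\mu\le1$ and $\lambda'\ge0$, and suppose that $\lambda=\varphi+1-\mu-\lambda'\ge0$. Adding (7)–(10) with weights $\mu$, $1-\mu$, $\lambda$, $\lambda'$ gives
$$\Psi-\varphi\Delta\ge\theta_1\delta+\theta_2\zeta+\theta_3A+\theta_4A'+\theta_5\gamma+\ell(1-\lambda')(\sigma-\gamma),\tag{11}$$
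where
$$\theta_1=m-\ell+(\ell+1)\lambda'-(2\ell+1)\varphi,\qquad \theta_2=\tau-(\ell+1)\lambda',$$
$$\theta_3=(1-\mu)m+\lambda'-\varphi,\qquad \theta_4=(1-\mu)\tau-\lambda',\qquad \theta_5=\ell\Big(\frac{(\ell+1)\mu}2-\varphi\Big).$$
It suffices to choose the weights so that $\lambda'\le1$, all $\theta_i\ge0$, and, when $\tau=1$, also $\theta_1\ge\theta_2$. The last condition allows us to use $\delta+\zeta\ge0$ in place of $\zeta\ge0$.

If $\varphi\le0$, then $\varphi=\varphi_1$ and $p\le\ell$. Take $\mu=0$ and $\lambda'=\tau/(\ell+1)<1$. Then $\theta_1=\theta_2=0$ and $\theta_3,\theta_4,\theta_5\ge0$. Moreover,
$$\lambda\ge\frac{p+\ell+1}{2\ell+1}-\frac p{\ell+1}>0 .$$

If $\varphi>0$, take
$$\mu=\frac{2\varphi}{\ell+1},\qquad \lambda'=\min\Big(1,\ \frac\tau{\ell+1},\ (1-\mu)\tau\Big).$$
We have $\mu<1$ because $\varphi\le\varphi_2$, and $\lambda\ge0$ because $\mu\le\varphi$. Also $\theta_2,\theta_4\ge0$ and $\theta_5=0$. Three cases remain.

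- *Case $\lambda'=1$.* Here $\tau\ge2$. The inequalities $\theta_1\ge0$ and $\theta_3\ge0$ are exactly $\varphi\le\varphi_3$ and $\varphi\le\varphi_4$.
- *Case $\lambda'=\tau/(\ell+1)$ with $\tau\ge1$.* Here $\theta_2=0$, and $\theta_1\ge0$ is $\varphi\le\varphi_1$. Since $1-\mu\ge1/(\ell+1)$, we get $\theta_3\ge p/(\ell+1)-\varphi_1\ge0$.
- *Case $\lambda'=(1-\mu)\tau$, which includes $\tau=0$.* Here $\theta_3\ge0$ is $\varphi\le\varphi_2$. For $\tau\ne1$,
$$\theta_1=p+\ell(\tau-1)-(2\tau+2\ell+1)\varphi,$$
while for $\tau=1$,
$$\theta_1-\theta_2=p+\ell-(2\ell+5)\varphi .$$
Each is nonnegative because $\varphi\le\varphi_5$.

Hence $\Psi\ge\varphi\Delta$, and Theorem 2 is proved. ∎

### C. Converse for Theorem 3

Let $e=n$. For $\ell\le j<k$, put
$$y_j=H(W_{j+1}|W_{[j]},Y_\ell),\qquad b_j=\frac{y_j}{d-j}.$$
Fix $j>\ell$, and let $Q=(W_{[j-1]},Y_\ell)$. The repair of node $j+1$ and symmetry give $y_j\le(d-j)H(S_{j+1,j}|Q)$. Also $I(W_{j+1};W_j|Q)=y_{j-1}-y_j$. Therefore
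$$\gamma_j\ge b_j-(y_{j-1}-y_j)=(d-j+1)(b_j-b_{j-1}).$$
Since $\gamma_j\ge0$, it follows that $\gamma_j\ge(d-j)(b_j-b_{j-1})$.

By Lemma 2 and $P_j(\ell)\ge y_j$, we have $(d-j)U\ge\ell y_j+\binom{\ell+1}2\gamma_j$. Put $\varepsilon=U/\ell-b_\ell$, which is nonnegative by (4) and (5). We obtain
$$(\ell+3)b_j\le2(b_\ell+\varepsilon)+(\ell+1)b_{j-1}.$$
By induction, $b_j\le b_\ell+2(j-\ell)\varepsilon/(\ell+3)$. The weights $d-j$ decrease with $j$, so (3) and Chebyshev's sum inequality give
$$B\le\sum_{j=\ell}^{k-1}(d-j)b_j\le\Gamma\Big(b_\ell+\frac{k-\ell-1}{\ell+3}\,\varepsilon\Big)\le\frac\Gamma d\,(d\,b_\ell+\ell\varepsilon).$$
The last step uses $d(k-\ell-1)\le\ell(\ell+3)$. Finally, $d\,b_\ell+\ell\varepsilon=x+U\le\alpha$. Hence $R_n=\Gamma/d$, and with Section V-C this proves Theorem 3. ∎

### D. Proof of Theorem 4

Symmetrization preserves full decodability. In a fully decodable code, $(S_k,W_{[k-1]})$ determines all stored contents and repair messages. The proof of Lemma 2 then gives, for $r<\ell$,
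$$P(r)-P(r+1)=H(S_{r+1}|W_{[k-1]},Y_r)\ge\sigma .$$
So (7)–(10) hold with $\gamma$ replaced by $\sigma$. The last term of (11) disappears, and the restriction $\lambda'\le1$ is no longer needed.

Under the hypothesis, $\varphi>0$, and $\tau\ge\ell+2$ by Section V-B. Take $\mu=2\varphi/(\ell+1)$. At $\lambda'=1$, both $\theta_1$ and $\theta_3$ are nonnegative and one of them is zero. At $\lambda'=(1-\mu)\tau$, both are positive, because $\varphi<\min(\varphi_2,\varphi_5)$. Both increase with $\lambda'$, so $(1-\mu)\tau>1$.

At $\lambda'=1$ we also have $\lambda=\varphi-\mu>0$, since $\ell\ge2$. Hence $\lambda,\theta_1,\dots,\theta_4$ are all positive for some $\lambda'$ slightly larger than $1$. They remain positive when $\varphi$ is replaced by $\varphi+\eta$ and $\mu$ by $2(\varphi+\eta)/(\ell+1)$, for a small $\eta>0$ that does not depend on the code. This replacement keeps $\theta_5=0$. Then (11) gives $\Psi\ge(\varphi+\eta)\Delta$, which is the required strict gap.

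It remains to check the hypothesis for $e=k$ and $d\ge2k-1$. Here $\tau=p\ge\ell+2$, so $\varphi_3=1/(2\ell+1)<\varphi_1$ by (6). Also $\varphi_2\ge1/2>\varphi_3$. Finally,
$$\varphi_5=\frac{(p-\ell)+\ell\tau}{(2\ell+1)+2\tau}$$
lies between $\varphi_1$ and $\ell/2$, both of which exceed $\varphi_3$. These three comparisons hold for every $\ell\ge1$. ∎

### E. Proof of Corollary 1

By Theorem 2, $R_e=R_n$ if and only if $\min(\varphi_3,\varphi_4,\varphi_5)\ge\min(\varphi_1,\varphi_2)$. Besides (6), we use three comparisons, the last two for $\tau\ge1$:
$$\varphi_1\le\varphi_2\iff p\le\ell^2+2\ell,\qquad\qquad \varphi_5<\varphi_1\iff p>\ell^2+3\ell/2,$$
$$\varphi_5<\varphi_2\iff 2p(p-\ell^2-2\ell)-\ell(\ell+1)<\bar\tau\big(2p-\ell(\ell+1)\big).\tag{12}$$

*(b)* Here $\min(\varphi_1,\varphi_2)=\varphi_1\le\varphi_5$. If $\tau>\ell+1$, then $\varphi_3<\varphi_1$. If $\tau\le\ell+1$, then $\varphi_3\ge\varphi_1$, and by (6) either $\varphi_4\ge\varphi_3$ or $\varphi_4\ge\varphi_2$. So $R_e=R_n$ exactly when $\tau\le k-1$.

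*(a)* If $d\le2k-2$, then $p\le\ell+1$, and (b) gives $R_k=\Gamma/d$. With Theorem 1, both capacities equal $\Gamma\min(\alpha/d,\beta)$. If $d\ge2k-1$, the last paragraph of Appendix D gives $R_k>R_n$.

*(c)* Let $\tau\ge1$. If $p\le\ell^2+2\ell$, then $\varphi_5<\varphi_1\le\varphi_2$. If $p=(\ell+1)^2$, then (12) and $\bar\tau\ge2$ give $\varphi_5<\varphi_2<\varphi_1$.

*(d)* Here $\varphi_2<\varphi_1$. For $\ell=1$ and $p\ge5$, (12) says that $\varphi_5<\varphi_2$ exactly when $\bar\tau\ge p-2$. This holds for $m=2$ and fails for $m=3$. For $m=3$ we also have $\varphi_3,\varphi_4\ge1>\varphi_2$. Hence $e^*=6$.

For $\ell\ge2$, the assumption $p\ge2k^2$ implies
$$\frac{p(\ell-1)}{\ell+1}\ge\ell^2+\ell+1 .$$
Take $\tau=1+\lfloor2p/(\ell+1)\rfloor$. The displayed inequality gives $m\ge\ell(\ell+1)$, so $\varphi_3\ge\varphi_4\ge\varphi_2$ by (6). Substituting $\tau\le1+2p/(\ell+1)$ in (12), the same inequality gives $\varphi_5\ge\varphi_2$. With one more trusted node, (6) gives $\varphi_4<\varphi_2$. Hence $e^*=n-\tau$. ∎
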